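\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{property}{Property}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

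\title{\LARGE \bf Alignment by Imitation: Selfish Flocking with Switching Nearest Neighbors under a Soft Mean-Distance Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether boids that minimize their own control energy, with no rule about velocities, must align when their $k$ nearest neighbors change over time. We study $N$ identical double integrators without speed or control limits. Each pays a slack penalty when its mean distance to its neighbors exceeds $D$. This is the centroid rule of Beaver and Malikopoulos for $k=1$, and a tightening of it for $k\geq2$. An equilibrium is any motion from which no boid can save an unbounded amount by deviating. For point boids and all $N>k\geq1$, we prove that every equilibrium forms locally aligned groups. It reaches velocity consensus if the neighbor graph is weakly connected over time windows of bounded length, and all equilibria reach consensus if and only if $N\leq2k+1$. For boids of radius $R$ that avoid collisions, with $R/D$ small, a separated start, and a weakly connected graph, the long-run mean square velocity disagreement is $O(\sqrt R)$, and consensus is exact if $k=1$. In contrast, the centroid rule without slack admits, for every $k\geq4$, a strongly connected Nash equilibrium that oscillates forever.
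\end{abstract}

\section{Introduction}

Most flocking controllers descend from the rules of Reynolds \cite{Reynolds}, one of which instructs each boid to match the velocity of its neighbors. Constraint-driven control \cite{Egerstedt} suggests that this instruction may be redundant. Beaver and Malikopoulos \cite{Beyond} proposed boids that only minimize energy, avoid collisions, and stay near their $k$ nearest neighbors. They argued that velocity consensus follows on a fixed connected graph. They left two questions open: whether consensus survives when the neighborhoods switch, and whether the slack that switching makes necessary dies out.

These questions decide whether alignment can emerge from individual economy in a real flock. Starlings track about six or seven neighbors \cite{Ballerini}, so the interaction graph is sparse, directed, and determined by the motion itself. Each boid also has its own objective, so no common cost is known to decrease. Finally, a boid changes its neighbors by moving, which makes its optimal control problem nonconvex.

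We answer both questions for a model with one change to the aggregation rule of \cite{Beyond}: we bound the average distance to the neighbors instead of the distance to their average. Our argument never follows the switching sequence. It rests on the observation that a boid can imitate any flockmate, and that the imitator is better off than the original because it has the original as a close neighbor. The imitator can spend this advantage on a smoother path. Hence two nearby boids that keep accelerating differently cannot both be close to optimal.

Throughout, the boids are identical and have no speed or control limits. Our contributions are the following. (1) For point boids, every equilibrium has vanishing slack and forms locally aligned groups, for every $k$ and $N$. Joint weak connectivity then gives velocity consensus (Theorem~\ref{thm:general}), and $N\leq 2k+1$ is the exact range in which consensus needs no connectivity hypothesis (Corollary~\ref{cor:threshold}). (2) With collision avoidance at a small radius $R$ and a separated start, a connected flock aligns up to a mean square error $O(\sqrt R)$. It aligns exactly if close encounters have finite total duration, or if $k=1$, where our rule is that of \cite{Beyond} (Theorem~\ref{thm:main}). (3) The hard centroid constraint, which \cite{Beyond} uses for fixed graphs, does not guarantee consensus under the nearest-neighbor rule (Theorem~\ref{thm:counter}).

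The paper proceeds as follows. Section~\ref{sec:background} reviews earlier alignment results. Section~\ref{sec:problem} formulates the game. Section~\ref{sec:solution} establishes the properties of its equilibria and gives the counterexample. Section~\ref{sec:conclusion} closes with the questions that remain.

\section{Alignment with Switching Neighborhoods}\label{sec:background}

The classical convergence theorems assume velocity matching. Jadbabaie, Lin, and Morse \cite{JLM} treated heading averaging on undirected graphs that are jointly connected over bounded intervals. Tanner, Jadbabaie, and Pappas \cite{Tanner} treated double integrators on connected switching networks. Nearest-neighbor interactions are harder because they are not reciprocal. Martin \cite{Martin} gave sufficient conditions on the initial state, and Haskovec \cite{Haskovec} showed by example that a weakly connected graph need not produce consensus. In first-order opinion dynamics, Rossi and Frasca \cite{Rossi} proved consensus when each neighborhood contains more than half of the agents.

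Alignment without a matching term is known in other settings. Shu and Tadmor \cite{Shu} derived it from reciprocal pair potentials evaluated at anticipated positions. Jond et al.\ \cite{Jond} reconstructed the matching term from position histories. The mean field games in \cite{Santambrogio,Bardi} have selfish agents, but their flocking costs penalize velocity differences directly. A survey of optimal flocking is given in \cite{Overview}. We know of no published convergence theorem for selfish boids with switching nearest neighbors and a coupling that involves positions only.

Several of our tools are borrowed. Imitation is a familiar deviation in symmetric games, and summing unilateral deviations to bound a collective quantity is the pattern of smoothness arguments \cite{Roughgarden}. Our optimality criterion follows Gale's good programs \cite{Gale}. The selection of a collision-free path in Lemma~\ref{lma:dodge} is an elementary case of the reasoning behind the Lov\'asz local lemma \cite{Lovasz}.

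\section{Problem Formulation}\label{sec:problem}

Let $\cA=\{1,\dots,N\}$ index boids in $\mathbb{R}^\nu$, $\nu\geq2$, with
\begin{equation}
\dot\bp_i(t)=\bv_i(t),\qquad \dot\bv_i(t)=\bu_i(t),\qquad t\geq0.
\end{equation}
A \emph{trajectory} is a curve with absolutely continuous velocity and locally square-integrable acceleration. We write $\bs_{ij}=\bp_j-\bp_i$. The \emph{safety constraint} is
\begin{equation}\label{eq:safety}
\|\bs_{ij}(t)\|\geq2R\quad\text{for all } i\neq j,\ t\geq0,
\end{equation}
where $R\geq0$. We speak of \emph{point boids} when $R=0$. \emph{Velocity consensus} means that $\bv_i(t)-\bv_j(t)\to\mathbf0$ for all $i,j$.

\begin{definition}[Neighborhood]
Fix $1\leq k<N$. The set $\cN_i(t)$ consists of the $k$ other boids closest to $i$, with ties resolved in favor of lower indices. The graph $\cG(t)$ has a link from $i$ to each $j\in\cN_i(t)$. We call a graph \emph{connected} if it is connected once the directions of its links are ignored.
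\end{definition}

If boid $i$ were at $\bx$, its mean distance to its neighbors would be
\begin{equation}\label{eq:d}
d_i(\bx,t)=\min_{S\subset\cA\setminus\{i\},\,|S|=k}\ \frac1k\sum_{l\in S}\|\bp_l(t)-\bx\|.
\end{equation}
We usually suppress $t$, and we write $d_i$ for $d_i(\bp_i)$. Given $D>0$, the \emph{task constraint} with slack $\eta_i$ is
\begin{equation}\label{eq:task}
d_i^2-D^2\leq\eta_i^2.
\end{equation}
The rule in \cite{Beyond} has $\|\bp_i-\mathbf c_i\|$ in place of $d_i$, where $\mathbf c_i$ is the centroid of $\cN_i$. Since $\|\bp_i-\mathbf c_i\|\leq d_i$, our constraint implies theirs, and the two agree for $k=1$. Unlike the centroid, $d_i$ is continuous across a switch. The least slack allowed by \eqref{eq:task} is
\begin{equation}
\eta_i^2=\phi(d_i),\qquad \phi(r)=\max\{r^2-D^2,0\},
\end{equation}
and we always take this value.

\begin{problem}\label{prb:flocking}
Given the trajectories of the others, boid $i$ seeks a trajectory $\bq$ that keeps
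\begin{equation}
J_i^T(\bq)=\int_0^T\|\ddot\bq(t)\|^2+\alpha\,\phi\big(d_i(\bq(t),t)\big)\,dt
\end{equation}
small as $T\to\infty$. Here $\alpha>0$, and $\bq$ must be \emph{admissible}: it starts from the initial position and velocity of $i$ and stays at least $2R$ from every other boid.
\end{problem}

\begin{assumption}\label{as:identical}
All boids share the parameters $k$, $D$, $R$, and $\alpha$. Their speeds and controls are not limited.
\end{assumption}

Identical parameters make imitation meaningful. The speed and control limits are also relaxed in the convergence analysis of \cite{Beyond}.

\begin{assumption}\label{as:start}
If $R>0$, then $\|\bs_{ij}(0)\|>4R$ for all $i\neq j$.
\end{assumption}

Assumption~\ref{as:start} prevents a boid from starting inside a cage formed by its flockmates.

\subsection{The Equilibrium Concept}

The $N$ copies of Problem~\ref{prb:flocking} form an open-loop game. We do not assume that total costs are finite, since the main danger is that the boids force one another to spend energy forever.

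\begin{definition}[Equilibrium]\label{def:eq}
Boid $i$ has \emph{bounded regret} if, for each admissible $\bq$,
\begin{equation}\label{eq:regret}
\sup_{T\geq0}\ \big[J_i^T(\bp_i)-J_i^T(\bq)\big]<\infty.
\end{equation}
An \emph{equilibrium} is a family of trajectories that satisfies \eqref{eq:safety} and in which every boid has bounded regret.
\end{definition}

The bound in \eqref{eq:regret} may depend on $\bq$. The definition includes every Nash equilibrium with finite costs. It also includes every \emph{overtaking Nash equilibrium}, in which the upper limit of the bracket as $T\to\infty$ is at most zero. If $D\geq5NR$, equilibria exist from every initial state allowed above, because any safe maneuver that ends in a uniform translation with all $d_i\leq D$ has finite cost. We make no claim about the existence of exact Nash equilibria from a given state.

\section{Equilibrium Properties}\label{sec:solution}

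We use three elementary facts. For $r,b\geq0$ and $0\leq\lambda\leq1$,
\begin{equation}\label{eq:phi}
\phi(\lambda r)\leq\lambda\phi(r),\qquad \phi(r+b)-\phi(r)\leq(2r+b)b.
\end{equation}
Also, for a trajectory $\bs$ and an interval $I$ of length $\ell$,
\begin{equation}\label{eq:interp}
\sup_I\|\dot\bs\|^2\leq c_0\Big(\ell^{-3}\int_I\|\bs\|^2+\ell\int_I\|\ddot\bs\|^2\Big),
\end{equation}
with an absolute constant $c_0$. This is the Sobolev inequality on the unit interval, rescaled.

Our first lemma measures the advantage of an imitator.

\begin{lemma}\label{lma:imitate}
For all $i\neq j$, all $\bx$, and all times,
\begin{equation}
d_i(\bx)\leq d_j-\tfrac1k\min\{\|\bs_{ij}\|,d_j\}+\|\bx-\bp_j\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $l=i$ if $i\in\cN_j$. Otherwise, let $l$ be the member of $\cN_j$ farthest from $j$, so that $\|\bs_{jl}\|\geq d_j$. The set $S=(\cN_j\setminus\{l\})\cup\{j\}$ has $k$ members and excludes $i$. Its mean distance from $\bp_j$ is $d_j-\|\bs_{jl}\|/k$. Insert $S$ in \eqref{eq:d} and apply the triangle inequality.
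\end{proof}

The next lemma shows that a boid can join any sufficiently clear path at a finite cost. Let $\sigma(\tau)=3\tau^2-2\tau^3$ on $[0,1]$.

\begin{lemma}\label{lma:join}
Let the trajectory $\tilde\bq$ stay at least $3R$ from every boid other than $i$. Then some trajectory admissible for $i$ equals $\tilde\bq$ on $[1,\infty)$.
\end{lemma}

\begin{proof}
If $R>0$, the closed balls of radius $2R$ about the points $\bp_l(0)$, $l\neq i$, are disjoint by Assumption~\ref{as:start}. Their complement is open and connected, and it contains $\bp_i(0)$ and $\tilde\bq(0)$. Join these two points inside it by a smooth path $\boldsymbol\gamma$ on $[0,1]$ that is constant near both ends. If $R=0$, take any such path in $\mathbb R^\nu$. For $t\in[0,t_*]$, set
\begin{align*}
\bq(t)={}&\boldsymbol\gamma(t/t_*)+\big(1-\sigma(t/t_*)\big)\big(\bp_i(t)-\bp_i(0)\big)\\
&+\sigma(t/t_*)\big(\tilde\bq(t)-\tilde\bq(0)\big).
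\end{align*}
This curve has the state of boid $i$ at $0$ and the state of $\tilde\bq$ at $t_*$. By continuity it is safe when $t_*\leq1$ is small enough.
\end{proof}

An imitator of positive radius must dodge the other boids forever. We now show that an offset of order $R$ achieves this for a small fraction of the energy of the obstacles, however fast they move.

\begin{lemma}\label{lma:dodge}
Let $R>0$ and $0<\delta\leq1$. Let $\by_1,\dots,\by_M$ be trajectories with $\|\ddot\by_m\|^2\leq f$ for a locally integrable $f$. Put $\rho=10^4MR/\sqrt\delta$. Then there is a trajectory $\bw$ with $\|\bw\|\leq\rho$ and $\|\bw-\by_m\|\geq3R$ for all $m$ and $t$, such that every interval $[T,T+1]$ contains a time $T'$ with
\begin{equation}\label{eq:dodge}
\int_0^{T'}\|\ddot\bw\|^2\leq\delta\int_0^{T'}f+1+48\rho^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $B=7\rho/\sqrt\delta$ and $t_0=0$. Define intervals $I_n=[t_n,t_{n+1}]$ successively by
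\begin{equation}\label{eq:partition}
|I_n|^3\int_{I_n}\big(f+e^{-t}\big)\,dt=B^2.
\end{equation}
Each $t_n$ is finite, and $t_n\to\infty$ by local integrability. Let $\Omega$ be the closed ball of radius $\rho$ about the origin. For waypoints $\ba_n\in\Omega$, set
\[
\bw(t_n+\tau|I_n|)=(1-\sigma(\tau))\ba_n+\sigma(\tau)\ba_{n+1}.
\]
Then $\bw$ is a trajectory in $\Omega$, and
\[
\int_{I_n}\|\ddot\bw\|^2\leq\frac{48\rho^2}{|I_n|^3}\leq\delta\int_{I_n}\big(f+e^{-t}\big)\,dt.
\]
For $T\in I_n$, this gives \eqref{eq:dodge} with $T'=t_{n+1}$ if $|I_n|\leq1$ and with $T'=T$ otherwise. It remains to choose the waypoints.

Call $(\ba_n,\ba_{n+1})$ \emph{bad} if $\|\bw-\by_m\|<3R$ somewhere on $I_n$ for some $m$. We claim that a pair of independent uniform points of $\Omega$ is bad with probability at most $1/4$.

Fix $m$ and write $\by(\tau)=\by_m(t_n+\tau|I_n|)$. By \eqref{eq:partition} and the Cauchy--Schwarz inequality, $\|\by'(\tau)-\by'(0)\|\leq B$. A violation requires $\|\by\|\leq2\rho$. All such times lie in an interval $K\subset[0,1]$ on which $\by$ has length at most $3B$. Indeed, if $V=\|\by'(0)\|\leq2B$, take $K=[0,1]$. If $V>2B$, the component of $\by$ along $\by'(0)$ grows at rate at least $V/2$, while $\|\by'\|\leq3V/2$. We may then take $|K|\leq8\rho/V$, and the length is at most $12\rho\leq3B$.

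The function $\|\by'\|+2\rho\sigma'$ bounds the speed of $\bw-\by$, does not depend on the waypoints, and has integral at most $4B$ over $K$. Hence there are at most $5B/R$ fixed sample times such that any violation forces $\|\bw-\by\|<4R$ at one of them. At a fixed time, one waypoint has weight at least $1/2$. Conditionally on the other waypoint, $\bw$ is uniform on a ball of radius at least $\rho/2$. The probability of a bad pair is therefore at most
\[
M\cdot\frac{5B}{R}\cdot\Big(\frac{8R}{\rho}\Big)^2=\frac{2240\,MR}{\rho\sqrt\delta}<\frac14.
\]

Let $\Omega_0=\Omega$, and let $\Omega_{n+1}$ be the set of points that can follow some point of $\Omega_n$ without forming a bad pair. These sets are compact, because the bad pairs form a relatively open set. Every pair in $\Omega_n\times(\Omega\setminus\Omega_{n+1})$ is bad, so
\[
\Pr(\Omega_n)\big(1-\Pr(\Omega_{n+1})\big)\leq\tfrac14.
\]
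By induction, $\Pr(\Omega_n)\geq1/2$ for all $n$. Thus there are arbitrarily long sequences of waypoints without a bad pair, and compactness yields an infinite one.
\end{proof}

\subsection{The Switching and Connected Topology Case}

Define
\[
H=\max\{D,d_1,\dots,d_N\},\qquad f=\sum_{i<j}\|\bu_i-\bu_j\|^2.
\]
Connectivity enters only through the inequality
\begin{equation}\label{eq:cohesive}
\max_{i,j}\|\bs_{ij}(t)\|\leq\kappa H(t),
\end{equation}
where $\kappa\geq1$ is a constant. Every link has length at most $kH$, so \eqref{eq:cohesive} holds with $\kappa=kN$ whenever $\cG(t)$ is connected. It also holds for any flock of diameter at most $\kappa D$, connected or not. We set
\[
\epsilon=\frac1{32k\kappa N^2}.
\]

\begin{lemma}\label{lma:slack}
Consider a time at which \eqref{eq:cohesive} holds. Let $0\leq\rho\leq\epsilon D$, and let $\|\bx_{ij}-\bp_j\|\leq\epsilon\|\bs_{ij}\|+\rho$ for all $i\neq j$. Then
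\begin{equation}
\sum_{i\neq j}\big[\phi(d_j)-\phi(d_i(\bx_{ij}))\big]\geq\frac{\phi(H)}{4k}-5N^2D\rho\,\chi,
\end{equation}
where $\chi=1$ if some pair $i\neq j$ has $\|\bs_{ij}\|<2k\rho$ and $d_j>D-\rho$, and $\chi=0$ otherwise.
\end{lemma}

\begin{proof}
Every $\|\bx_{ij}-\bp_j\|$ is at most $\beta=2\epsilon\kappa H=H/(16kN^2)$. If $H>D$, choose $j$ with $d_j=H$ and let $i$ be its farthest neighbor. Lemma~\ref{lma:imitate} gives $d_i(\bx_{ij})\leq(1-\frac1{2k})H$. By \eqref{eq:phi}, this term of the sum is at least $\phi(H)/(2k)$. We now bound the other terms from below.

Suppose that $H>2D$, so that $3H^2\leq4\phi(H)$. Since $d_i(\bx_{ij})\leq d_j+\beta$, each term is at least $-3H\beta\geq-\phi(H)/(4kN^2)$, and the claim follows.

Suppose instead that $H\leq2D$, so that $\beta\leq D/(2k)$. If $d_j\leq D/2$, then $d_i(\bx_{ij})\leq D$ and the term is zero. If $D/2<d_j\leq\|\bs_{ij}\|$, then Lemma~\ref{lma:imitate} gives $d_i(\bx_{ij})\leq d_j$. In the remaining case $\|\bs_{ij}\|<d_j$, and
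\[
d_i(\bx_{ij})\leq d_j-\tfrac1{2k}\|\bs_{ij}\|+\rho.
\]
The term is then nonnegative unless $\|\bs_{ij}\|<2k\rho$ and $d_j>D-\rho$. It is always at least $-5D\rho$, by \eqref{eq:phi}.
\end{proof}

We can now bound the relative control energy and the slack of the whole flock.

\begin{theorem}\label{thm:main}
There are constants $\Lambda\geq5N$ and $C$, depending only on $N$, $k$, and $\kappa$, with the following property. Let Assumptions~\ref{as:identical} and~\ref{as:start} hold, and let $D\geq2\Lambda R$. Consider an equilibrium that satisfies \eqref{eq:cohesive} for all large $t$. Let $\cC$ be the set of times at which
\[
\|\bs_{ij}\|<\Lambda R\ \text{ and }\ d_j>D-\Lambda R\ \text{ for some } i\neq j.
\]
Then there is a finite $C_0$, depending on the equilibrium, such that for all $T$,
\begin{equation}\label{eq:main}
\int_0^T\!\Big(f+\alpha\sum_i\eta_i^2\Big)dt\leq C_0+C\alpha DR\,\big|\cC\cap[0,T]\big|.
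\end{equation}
Moreover:

(a) If $\cC$ has finite measure, then velocity consensus holds and $\eta_i(t)\to0$ for every $i$. The set $\cC$ is empty if $R=0$ or $k=1$.

(b) In every case, for all $i,j$,
\[
\limsup_{T\to\infty}\frac1T\int_0^T\|\bv_i-\bv_j\|^2dt\leq C\sqrt{\alpha D^3R}.
\]
\end{theorem}

\begin{proof}
Let $\bmm_{ij}=(1-\epsilon)\bp_j+\epsilon\bp_i$ be the path along which $i$ will imitate $j$. Expanding the squares gives
\begin{multline}\label{eq:swap}
\|\bu_i\|^2+\|\bu_j\|^2-\|\ddot\bmm_{ij}\|^2-\|\ddot\bmm_{ji}\|^2\\
=2\epsilon(1-\epsilon)\|\bu_i-\bu_j\|^2\geq\epsilon\|\bu_i-\bu_j\|^2.
\end{multline}

Put $M=2N^3$, $\delta=\epsilon/(2N^2)$, $\Lambda=10^4M/(\epsilon\sqrt\delta)$, and $\rho=\epsilon\Lambda R$. Then $\rho\leq\epsilon D$ and $2k\rho\leq\Lambda R$. Each of the $M$ curves $\pm(\bp_l-\bmm_{ij})$, $i,j,l\in\cA$, has squared acceleration at most $f$. If $R>0$, let $\bw$ be given by Lemma~\ref{lma:dodge} for these curves. If $R=0$, let $\bw=\mathbf0$. Both $\bmm_{ij}+\bw$ and $\bmm_{ij}-\bw$ stay at least $3R$ from every boid. By Lemma~\ref{lma:join}, boid $i$ has admissible trajectories $\bq_{ij}^\pm$ equal to $\bmm_{ij}\pm\bw$ for $t\geq1$.

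By Definition~\ref{def:eq}, the total saving
\[
\Sigma(T)=\frac12\sum_{\pm}\sum_{i\neq j}\big[J_i^T(\bp_i)-J_i^T(\bq_{ij}^\pm)\big]
\]
is bounded above. The average over the two signs cancels the cross terms $\ddot\bmm_{ij}\cdot\ddot\bw$. Also, $\sum_{i\neq j}\phi(d_i)=\sum_{i\neq j}\phi(d_j)$. Hence \eqref{eq:swap} and Lemma~\ref{lma:slack} give, for almost every large $t$,
\[
\dot\Sigma\geq\epsilon f-N^2\|\ddot\bw\|^2+\frac{\alpha}{4k}\phi(H)-5\alpha N^2D\rho\,\mathbf 1_{\cC}.
\]
Integrate up to the time $T'\in[T,T+1]$ of \eqref{eq:dodge}, taking $T'=T$ if $R=0$. For a constant $C_1$ independent of $T$, we obtain
\[
\int_0^{T'}\!\Big(\frac\epsilon2f+\frac\alpha{4k}\phi(H)\Big)dt\leq C_1+5\alpha N^2D\rho\,\big|\cC\cap[0,T']\big|.
\]
Since $\sum_i\eta_i^2\leq N\phi(H)$, this proves \eqref{eq:main}.

For large $t$ we have $\|\bs_{ij}\|^2\leq\kappa^2(D^2+\phi(H))$. On every sufficiently late interval $I$ of length $\ell$, \eqref{eq:interp} therefore gives
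\begin{equation}\label{eq:speed}
\sup_I\|\dot\bs_{ij}\|^2\leq c_0\Big(\frac{\kappa^2D^2}{\ell^2}+\frac{\kappa^2}{\ell^3}\int_I\phi(H)+\ell\int_If\Big).
\end{equation}

If $|\cC|<\infty$, then $f$ and $\phi(H)$ are integrable. Sending $I$ to infinity, and then $\ell$ to infinity, gives $\dot\bs_{ij}\to\mathbf0$. Thus each $d_i$ is Lipschitz in time. The function $\max\{d_i-D,0\}$ is then Lipschitz and integrable, so it tends to zero, and so does $\eta_i$. Clearly $\cC$ is empty if $R=0$. If $k=1$, then $d_j\leq\|\bs_{ij}\|$, and the two conditions defining $\cC$ contradict $D\geq2\Lambda R$. This proves (a).

For (b), we may assume $R>0$. By \eqref{eq:main}, the long-run averages of $f$ and $\alpha\phi(H)$ are at most $C\alpha DR$. Average \eqref{eq:speed} over consecutive intervals of length $\ell$ and use $R\leq D$. The long-run average of $\|\dot\bs_{ij}\|^2$ is then at most a constant times $D^2\ell^{-2}+\alpha DR\ell^2$. Choose $\ell^4=D/(\alpha R)$ and enlarge $C$.
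\end{proof}

The proof places no restriction on how often the graph switches, so chattering and Zeno behavior need not be excluded. It holds for every slack weight $\alpha>0$.

\begin{corollary}\label{cor:threshold}
For point boids, all equilibria reach velocity consensus if and only if $N\leq2k+1$.
\end{corollary}

\begin{proof}
Each component of $\cG(t)$ has at least $k+1$ members. If $N\leq2k+1$, the graph is always connected and Theorem~\ref{thm:main} applies. If $N\geq2k+2$, form two groups, each with at least $k+1$ members and diameter at most $D$. Let them fly apart at constant velocities. Every boid has zero cost.
\end{proof}

The problem in \cite{Beyond} has a finite horizon. For point boids, our estimate holds there uniformly in the horizon.

\begin{corollary}\label{cor:finite}
Let $R=0$ and $T\geq1$. Suppose that \eqref{eq:cohesive} holds on $[0,T]$ and that no boid can lower $J_i^T$ by more than $\gamma\geq0$. Then the left side of \eqref{eq:main} is at most $C_2(1+\gamma)$, where $C_2$ depends only on $N,k,\kappa,D,\alpha$, and the initial state.
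\end{corollary}

\begin{proof}
Use the deviations $\bmm_{ij}+\bh_{ij}$. Here $\bh_{ij}=-\bh_{ji}$ is the trajectory that has the initial state of $\bp_i-\bmm_{ij}$, is cubic on $[0,1]$, and vanishes afterward. Without the $\bh_{ij}$, the total rate of saving is at least $\epsilon f+\alpha\phi(H)/(4k)$, as above. By antisymmetry, they add at most $2\sqrt f\,\|\ddot\bh_{ij}\|+2\|\ddot\bh_{ij}\|^2$ to the energy rate of each pair. Since $d_i(\bmm_{ij})\leq2H$, they add at most $(4H+\|\bh_{ij}\|)\|\bh_{ij}\|$ to each slack term. As $H^2=D^2+\phi(H)$, Young's inequality bounds the total addition by half of the saving plus a constant.
\end{proof}

\subsection{The General Topology Case}

We now take $R=0$ and drop all connectivity hypotheses. Fix $i\neq j$ and a trajectory $\bpsi$. Let $i$ deviate to $\bp_j-\bpsi$ and, separately, let $j$ deviate to $\bp_i+\bpsi$. The combined reduction in slack is
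\[
G_{ij}=\phi(d_j)-\phi(d_i(\bp_j-\bpsi))+\phi(d_i)-\phi(d_j(\bp_i+\bpsi)).
\]

\begin{lemma}\label{lma:exchange}
If the point boids $i$ and $j$ have bounded regret, then
\begin{equation}\label{eq:exchange}
\sup_T\int_0^T\Big(2\ddot\bs_{ij}\cdot\ddot\bpsi-2\|\ddot\bpsi\|^2+\alpha G_{ij}\Big)dt<\infty.
\end{equation}
At all times, $G_{ij}\geq-2(d_i+d_j+\|\bpsi\|)\|\bpsi\|$. Furthermore, $G_{ij}\geq0$ whenever
\begin{equation}\label{eq:free}
\|\bpsi\|\leq\frac{\min\{\|\bs_{ij}\|,D\}}{2k}\quad\text{or}\quad d_i,d_j,\|\bpsi\|\leq\frac D2.
\end{equation}
\end{lemma}

\begin{proof}
The integrand is the combined rate of saving, so \eqref{eq:exchange} follows from Lemma~\ref{lma:join} and \eqref{eq:regret}. Lemma~\ref{lma:imitate} gives $d_i(\bp_j-\bpsi)\leq d_j+\|\bpsi\|$, and the general lower bound follows from \eqref{eq:phi}. Assume \eqref{eq:free}. If $d_j\leq D/2$, then $d_i(\bp_j-\bpsi)\leq D$. If $d_j>D/2$, then $k\|\bpsi\|\leq\min\{\|\bs_{ij}\|,d_j\}$, so $d_i(\bp_j-\bpsi)\leq d_j$. The same holds with $i$ and $j$ exchanged.
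\end{proof}

\begin{property}\label{prp:pair}
If two point boids $i$ and $j$ have bounded regret and $\bs_{ij}$ is bounded, then $\bv_i-\bv_j\to\mathbf0$, whatever the other boids do.
\end{property}

\begin{proof}
For small $\lambda>0$, the choice $\bpsi=\lambda\bs_{ij}$ satisfies \eqref{eq:free} at all times. Then \eqref{eq:exchange} shows that $\|\ddot\bs_{ij}\|^2$ is integrable. Apply \eqref{eq:interp} as in Theorem~\ref{thm:main}(a).
\end{proof}

A flock may split, and its fragments may later pass through one another. The next theorem shows that every boid nevertheless has $k$ nearby companions that move with it.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{as:identical} hold, with $R=0$ and $N>k\geq1$. Every equilibrium has the following properties.

(a) For each $i$, $\int_0^\infty\eta_i^2\,dt<\infty$.

(b) For each $i$ there are sets $S_i(t)$ of $k$ other boids with
\begin{gather*}
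\limsup_{t\to\infty}\frac1k\sum_{j\in S_i(t)}\|\bs_{ij}(t)\|\leq D,\\
\lim_{t\to\infty}\ \max_{j\in S_i(t)}\|\bv_i(t)-\bv_j(t)\|=0.
\end{gather*}
In particular, $\eta_i(t)\to0$.

(c) Suppose that, for some $\ell>0$ and all large $t$, the union of the neighbor graphs over $[t,t+\ell]$ is connected. Then the flock has bounded diameter and reaches velocity consensus.
\end{theorem}

\begin{proof}
Take $\bpsi=\mathbf0$. By Lemma~\ref{lma:imitate} and \eqref{eq:phi}, each difference $\phi(d_j)-\phi(d_i(\bp_j))$ is nonnegative, and it is at least $\phi(d_j)/k$ when $i$ is the farthest neighbor of $j$. Thus $\sum_{i<j}G_{ij}\geq\frac1k\sum_j\eta_j^2$, and \eqref{eq:exchange} gives (a).

For the other claims, let $t_n\to\infty$ be arbitrary and put $\bs_{ij}^n(\tau)=\bs_{ij}(t_n+\tau)$. We will identify the limits of these curves along a subsequence.

\emph{Step 1: savings on late windows.} Fix $L\geq1$, and let $\bpsi_n\in H_0^2(-L,L)$; that is, $\bpsi_n$ has square-integrable acceleration and vanishes with its derivative at $\pm L$. Then
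\begin{equation}\label{eq:window}
\limsup_{n\to\infty}\int_{-L}^L\!\Big(2\ddot\bs^n_{ij}\cdot\ddot\bpsi_n-2\|\ddot\bpsi_n\|^2+\alpha G^n_{ij}\Big)d\tau\leq0,
\end{equation}
where $G^n_{ij}$ is evaluated at time $t_n+\tau$ with $\bpsi_n(\tau)$. Otherwise, infinitely many disjoint windows would each contribute at least a fixed positive amount. Let $\bpsi$ equal the shifted $\bpsi_n$ on those windows and zero elsewhere. Outside them $G_{ij}\geq0$, which contradicts \eqref{eq:exchange}.

\emph{Step 2: compactness.} On $[-L,L]$, write $\bs_{ij}^n$ as a polynomial of degree at most three plus a remainder $\mathbf r_n\in H^2_0(-L,L)$. When $\mathbf r_n\neq\mathbf0$, take $\bpsi_n=\mathbf r_n/\|\ddot{\mathbf r}_n\|_{L^2}$. Integration by parts gives $\int\ddot\bs_{ij}^n\cdot\ddot\bpsi_n=\|\ddot{\mathbf r}_n\|_{L^2}$. The $\bpsi_n$ are uniformly bounded, so $\int G_{ij}^n$ is bounded below by Lemma~\ref{lma:exchange} and (a). By \eqref{eq:window}, the remainders are bounded in $H^2(-L,L)$.

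Pass to a subsequence along which, for each pair, the number $\mu_{ij}^n=\max_{[-1,1]}\|\bs_{ij}^n\|$ either stays bounded or tends to infinity. Call the pair \emph{near} or \emph{far} accordingly. Nearness is an equivalence relation. All norms on cubic polynomials are equivalent, so a diagonal argument over $L$ gives a further subsequence with two properties. For each near pair, $\bs_{ij}^n$ converges to a curve $\bz_{ij}$ on $\mathbb R$, both in $C^1$ and weakly in $H^2$ on compact intervals. For each far pair, $\bs_{ij}^n/\mu_{ij}^n$ converges locally uniformly to a nonzero polynomial. Hence there is a finite set $Z\subset\mathbb R$ outside which the distances of all far pairs tend to infinity locally uniformly.

Let $\mathcal B$ be the nearness class of $i$. For $\tau\notin Z$, the number $d_i$ at time $t_n+\tau$ converges to the mean $\bar d_i(\tau)$ of the $k$ smallest values $\|\bz_{ij}(\tau)\|$, $j\in\mathcal B\setminus\{i\}$. The limit is infinite if $|\mathcal B|\leq k$. By (a) and Fatou's lemma, $\bar d_i\leq D$ almost everywhere. By continuity,
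\begin{equation}\label{eq:limit}
|\mathcal B|\geq k+1,\qquad \bar d_i(\tau)\leq D\ \text{ for all }\tau\in\mathbb R.
\end{equation}

\emph{Step 3: the limits are polynomials.} Fix distinct $i,j\in\mathcal B$ and a time $\tau_0$. Suppose first that either $\bz_{ij}(\tau_0)\neq\mathbf0$ or $\bz_{il}(\tau_0)=\mathbf0$ for all $l\in\mathcal B$. In the latter case, $|\mathcal B|\geq k+1$ implies that $d_i,d_j\leq D/2$ near $t_n+\tau_0$ for large $n$. In both cases, if $\bpsi$ is a test function supported close enough to $\tau_0$, then $\lambda\bpsi$ satisfies \eqref{eq:free} for all small $|\lambda|$ and large $n$. From \eqref{eq:window},
\[
\lambda\int\ddot\bz_{ij}\cdot\ddot\bpsi\leq\lambda^2\int\|\ddot\bpsi\|^2.
\]
Letting $\lambda\to0$ from both sides shows that the fourth distributional derivative of $\bz_{ij}$ vanishes near $\tau_0$.

In the remaining case, some $l\in\mathcal B$ has $\bz_{il}(\tau_0)=\bz_{jl}(\tau_0)\neq\mathbf0$. The same conclusion then follows from $\bz_{ij}=\bz_{il}-\bz_{jl}$. Thus every $\bz_{ij}$ is a polynomial on $\mathbb R$.

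\emph{Step 4: conclusion.} A nonconstant polynomial is unbounded as $\tau\to\infty$. By \eqref{eq:limit}, there are therefore $k$ boids $j\neq i$ whose $\bz_{ij}$ are constant and have mean norm at most $D$. Convergence in $C^1$ at $\tau=0$ shows that
\[
\min_{S}\Big[\phi\Big(\frac1k\sum_{j\in S}\|\bs_{ij}\|\Big)+\max_{j\in S}\|\dot\bs_{ij}\|\Big]
\]
tends to zero along the subsequence, where $S$ ranges over the sets in \eqref{eq:d}. Since $(t_n)$ was arbitrary, this quantity tends to zero as $t\to\infty$. This proves (b).

For (c), say that $i$ and $j$ are in the same \emph{group} if they are near and $\bz_{ij}$ is constant. By (b), every link has length at most $2kD$ at late times. Choose a closed interval $I$ of length $\ell$ that avoids $Z$ and on which every nonconstant $\bz_{ij}$ has norm greater than $2kD$. For large $n$, no link joins two different groups during $t_n+I$. By hypothesis there is only one group. Hence all $\bs_{ij}(t_n)$ stay bounded and all $\dot\bs_{ij}(t_n)$ tend to zero along the subsequence. Again $(t_n)$ was arbitrary, and (c) follows.
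\end{proof}

\subsection{The Centroid Constraint}

We finish by showing why we changed the aggregation rule. First, Theorem~\ref{thm:main} is false for connected graphs under the centroid rule, even with slack. Take $k=2$, and let two tight triples fly apart symmetrically from a resting boid whose neighbors are the closest member of each triple. The graph is connected and all costs are zero, but the velocities differ.

That flock is neither bounded nor strongly connected. Without slack, the centroid rule fails even for a flock that is both.

\begin{theorem}\label{thm:counter}
Consider the planar game in which each boid minimizes control energy subject to \eqref{eq:safety} and the hard constraint $\|\bp_i-\mathbf c_i\|\leq D$, with its neighbors recomputed along any deviation. For every $k\geq4$ and $N=k+2$, there is a $D>0$ such that, for all sufficiently small $R\geq0$, this game has a periodic overtaking Nash equilibrium without velocity consensus. Its graph is strongly connected at all times.
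\end{theorem}

\begin{proof}
Let $\theta(t)=1-6t^2+4t^3$ on $[0,1]$, extended by $\theta(t+1)=-\theta(t)$. This is a $C^2$ cubic spline with $|\theta|\leq1$, and $|\theta|=1$ exactly at the integers. Let $Q$ be the rotation by $2\pi/3$. For small $h>0$, put $b=\sqrt{3+2h^2}-1$ and
\[
\bp_m=Q^{m-1}(1,h\theta(t)),\qquad \bp_{m+3}=Q^{m-1}(-b,0),
\]
for $m=1,2,3$. Any further boids rest at distinct points within $1/10$ of the origin that sum to zero. Then all $N$ positions sum to zero, and the motion is safe for small $R$. Define $D$ by
\[
k^2D^2=(k+1-b)^2+(k+1)^2h^2,
\]
so that $kD\to k+2-\sqrt3$ as $h\to0$.

Each boid omits only its farthest flockmate. If boid $i$ moves to $\bx$ and omits $l$, its constraint reads
\begin{equation}\label{eq:omit}
\|k\bx+\bp_i+\bp_l\|\leq kD.
\end{equation}
At $h=0$, the boids farthest from boid $1$ are $2$, $3$, and $4$. For $m=2,3$, direct calculation gives
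\begin{align}
\|\bs_{14}\|^2-\|\bs_{1m}\|^2&=2h^2(1-\theta^2),\label{eq:wall}\\
k^2D^2-\|\mathbf e\|^2&=(k+1)^2h^2(1-\theta^2),\label{eq:disk}
\end{align}
where $\mathbf e=(k+1)\bp_1+\bp_4$. Thus boid $1$ always omits boid $4$, using the tie rule at integer times, and it satisfies \eqref{eq:omit}. Boids $2$ and $3$ are symmetric.

Boid $m+3$ omits boid $m$, and the left side of its constraint tends to $(k+1)(\sqrt3-1)-1<k$ as $h\to0$. For a central boid, the left side is at most $(k+1)/10+\sqrt{1+h^2}<k$. So the resting boids are feasible, and they are optimal because their cost is zero. The graph is strongly connected: the moving boids observe one another, every boid observes a moving boid, and every boid is observed by one.

By symmetry, it remains to prove that boid $1$ is optimal. At $h=0$ and $\bx=(1,0)$, omitting boid $2$ or $3$ makes the left side of \eqref{eq:omit} at least $k+\frac12>k+2-\sqrt3$. By continuity, there is a fixed closed disk $U$ about $(1,0)$ such that, for small $h$ and all $t$, every feasible $\bx\in U$ omits boid $4$. Write $\bxi=\bx-\bp_1$. For such $\bx$, \eqref{eq:omit}--\eqref{eq:disk} imply
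\begin{align*}
\bxi\cdot(\bp_m-\bp_4)&\geq-h^2(1-\theta^2),\qquad m=2,3,\\
\bxi\cdot(-\mathbf e)&\geq-\tfrac{(k+1)^2}{2k}h^2(1-\theta^2).
\end{align*}
As $h\to0$, the three vectors multiplying $\bxi$ converge uniformly to $(\sqrt3-\frac32,\pm\frac{\sqrt3}2)$ and $(\sqrt3-k-2,0)$. The origin is interior to the convex hull of these limits. Hence
\[
\|\bxi\|\leq C_3h^2\big(1-\theta(t)^2\big),
\]
with $C_3$ depending only on $k$. For small $h$, a feasible deviation $\bp_1+\bxi(t)$ therefore never reaches the boundary of $U$, and it has $\bxi(n)=\mathbf0$ at every integer $n$. It also has $\dot\bxi(0)=\mathbf0$.

The control $\bu_1$ is continuous and is affine between integers. Integrating by parts, the extra energy of the deviation on $[0,T]$ is
\[
\int_0^T\|\ddot\bxi\|^2dt+2\bu_1(T)\cdot\dot\bxi(T)-2\dot\bu_1(T^-)\cdot\bxi(T).
\]
Since $\bxi$ vanishes at two consecutive integers in $[T-2,T]$, the last two terms are bounded by a constant times $\|\ddot\bxi\|_{L^2(T-2,T)}$. If the integral diverges, it dominates these terms. If it converges, they tend to zero. In both cases the lower limit of the extra energy is nonnegative, so boid $1$ is overtaking optimal. Finally, $\|\bv_1-\bv_4\|=3h$ at every half-integer time.
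\end{proof}

The moving boids in this example never change neighbors. Each must keep moving because stopping would trigger a switch that violates its constraint. An analysis on a fixed graph cannot detect this effect.

\section{Concluding Remarks}\label{sec:conclusion}

We showed that identical selfish boids need no velocity-matching rule when their aggregation constraint has slack and is stated through the mean distance to their nearest neighbors. For point boids, the slack vanishes in every equilibrium, aligned groups form, and joint weak connectivity yields consensus for every $k$ and $N$. With a small collision radius, a separated start, and a connected graph, consensus is exact for $k=1$ and holds up to a mean square error $O(\sqrt R)$ for every $k$. We also showed that the hard centroid rule can sustain a perpetual oscillation.

Two cases with $k\geq2$ remain open. We do not know whether the error in Theorem~\ref{thm:main}(b) can be positive. We also do not know whether the centroid rule with slack aligns every strongly connected equilibrium. Further directions include boids with different parameters, speed and control limits, and decentralized planners that provably achieve bounded regret.

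\begin{thebibliography}{99}

\bibitem{Reynolds} C.~W. Reynolds, ``Flocks, herds and schools: A distributed behavioral model,'' \emph{Computer Graphics}, vol.~21, no.~4, pp. 25--34, 1987.

\bibitem{Egerstedt} M.~Egerstedt, J.~N. Pauli, G.~Notomista, and S.~Hutchinson, ``Robot ecology: Constraint-based control design for long duration autonomy,'' \emph{Annual Reviews in Control}, vol.~46, pp. 1--7, 2018.

\bibitem{Beyond} L.~E. Beaver and A.~A. Malikopoulos, ``Beyond Reynolds: A constraint-driven approach to cluster flocking,'' arXiv:2003.07310, 2020.

\bibitem{Ballerini} M.~Ballerini \emph{et al.}, ``Interaction ruling animal collective behavior depends on topological rather than metric distance: Evidence from a field study,'' \emph{Proceedings of the National Academy of Sciences}, vol.~105, no.~4, pp. 1232--1237, 2008.

\bibitem{JLM} A.~Jadbabaie, J.~Lin, and A.~S. Morse, ``Coordination of groups of mobile autonomous agents using nearest neighbor rules,'' \emph{IEEE Transactions on Automatic Control}, vol.~48, no.~6, pp. 988--1001, 2003.

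\bibitem{Tanner} H.~G. Tanner, A.~Jadbabaie, and G.~J. Pappas, ``Flocking in fixed and switching networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~52, no.~5, pp. 863--868, 2007.

\bibitem{Martin} S.~Martin, ``Multi-agent flocking under topological interactions,'' arXiv:1311.6046, 2013.

\bibitem{Haskovec} J.~Haskovec, ``Flocking dynamics and mean-field limit in the Cucker-Smale-type model with topological interactions,'' arXiv:1301.0925, 2013.

\bibitem{Rossi} W.~S. Rossi and P.~Frasca, ``Opinion dynamics with topological gossiping: Asynchronous updates under limited attention,'' \emph{IEEE Control Systems Letters}, vol.~4, no.~3, 2020.

\bibitem{Shu} R.~Shu and E.~Tadmor, ``Anticipation breeds alignment,'' arXiv:1905.00633, 2019.

\bibitem{Jond} H.~B. Jond, V.~Bak{\i}rc{\i}o\u{g}lu, L.~E. Beaver, N.~T\"ukenmez, A.~Akbarimajd, and M.~Saska, ``Position-based flocking for persistent alignment without velocity sensing,'' arXiv:2602.22154, 2026.

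\bibitem{Santambrogio} F.~Santambrogio and W.~Shim, ``A Cucker-Smale inspired deterministic mean field game with velocity interactions,'' arXiv:2009.07519, 2020.

\bibitem{Bardi} M.~Bardi and P.~Cardaliaguet, ``Convergence of some mean field games systems to aggregation and flocking models,'' arXiv:2004.04403, 2020.

\bibitem{Overview} L.~E. Beaver and A.~A. Malikopoulos, ``An overview on optimal flocking,'' arXiv:2009.14279, 2020.

\bibitem{Roughgarden} T.~Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{Journal of the ACM}, vol.~62, no.~5, 2015.

\bibitem{Gale} D.~Gale, ``On optimal development in a multi-sector economy,'' \emph{Review of Economic Studies}, vol.~34, no.~1, pp. 1--18, 1967.

\bibitem{Lovasz} P.~Erd\H{o}s and L.~Lov\'asz, ``Problems and results on 3-chromatic hypergraphs and some related questions,'' in \emph{Infinite and Finite Sets}. North-Holland, 1975, pp. 609--627.

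\end{thebibliography}

\end{document}
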